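\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,natbib}
\usepackage[margin=1in]{geometry}
\usepackage[ruled,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S.\arabic{lemma}}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\OP}{\mathcal O_{\mathbb P}}
\newcommand{\oP}{o_{\mathbb P}}
\newcommand{\Proj}{\mathrm{Proj}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\hb}{\widehat\beta}
\newcommand{\tb}{\widetilde\beta}
\newcommand{\hth}{\widehat\theta}
\newcommand{\tth}{\widetilde\theta}
\newcommand{\tH}{\widetilde H}
\newcommand{\de}{\widehat\beta^{(n)}_{j,\mathrm{de}}}
\newcommand{\se}{\widehat{\mathrm{se}}^{(n)}_j}

\title{\bf Higher-order Debiased Lasso and the Sharp Sparsity Threshold in Generalized Linear Models with Streaming Data}
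\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A confidence interval for one coefficient of a sparse generalized linear model can be computed in a single pass with memory linear in the dimension. The guarantee for the adaptive debiased lasso needs the sparsity to be below $n^{1/4}$, and the standard offline guarantees need it to be below $n^{1/2}$. This paper shows that the true threshold is $n^{1-1/K}$, where $K$ is the number of values that the response can take. We construct a one-pass, linear-memory estimator that is asymptotically normal below this threshold, up to a logarithm, for general sub-Gaussian designs. Sparsity of one column of the inverse Hessian is needed only above $n^{1/2}$. For Poisson regression, every sparsity exponent below one is covered. We also prove that, for every finite $K$, no one-pass algorithm with nearly linear memory is uniformly root-$n$ consistent at a larger exponent. The lower bound uses no hardness conjecture. Together the bounds give the minimax error of such algorithms up to logarithmic factors.
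\end{abstract}

\section{Introduction}

When observations arrive as a stream, estimates and standard errors must be maintained without returning to old data. In a regression with $p$ covariates and $n\ll p$ observations, neither the data nor a $p\times p$ information matrix may fit in memory. The debiased lasso \citep{zz,vdg} uses the former, and its renewable version \citep{luo} uses the latter. It is natural to ask how much can be achieved with $\mathcal O(p)$ stored numbers.

Stochastic gradient methods offer one answer. \citet{chen} and \citet{hana} combine debiasing with the RADAR algorithm of \citet{anw} in linear models. The closest work to ours is \citet{hanb}, whose adaptive debiased lasso (ADL) treats generalized linear models in one pass and $\mathcal O(p)$ space. Their Theorem 3.3 gives asymptotic normality when
\begin{equation}\label{old}
(s_0s_1d_0d_1+s_0^2d_0^2+s_0s_1d_0^2)(\log p)^4\log_2 n=o(\sqrt n).
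\end{equation}
Here $s_0$ is the sparsity of the coefficients, $s_1$ is the column sparsity of the inverse Hessian, and $d_0\gtrsim1$ and $d_1$ are initial $\ell_1$ errors. In particular, $s_0=o(n^{1/4})$. The standard offline results for these models need at least $s_0=o(\sqrt n/\log p)$ \citep{vdg,nl,cgm}. Larger $s_0$ is known to be possible in linear models with a sparse precision matrix \citep{jm18,bz}; see also the second-order correction of \citet{cst}.

Our aim is to find the largest $s_0$ for which one-pass inference with linear memory is possible. There are two difficulties. First, a nonlinear link leaves a bias of the order of the squared error of the lasso, $s_0\log p/n$, even if the Hessian is known. Second, a matching lower bound must apply to algorithms that can hold several entire observations in memory.

To remove the bias, we replace the residual and the Hessian weight by polynomials in the response whose conditional means mimic a weighted linear model to high order. The polynomials come from the basis of \citet{bh}. This device underlies the projected scores of \citet{wl} and the moment functions of \citet{bjw,bjw26}, which are orthogonal to higher order in the sense of \citet{msz}. \citet{bjw} also observe that a discrete outcome limits the available order. Their theory concerns many nuisance parameters of bounded dimension each, whereas we must handle a $p\times p$ Hessian that is unknown and cannot be stored. For the lower bound, we build two models that differ through the $K$th moment of the design along a hidden sparse direction. We then show that a stream cannot reveal this difference to an algorithm with little memory. The proof draws on distributed data processing inequalities \citep{bgmnw}, related to the memory bounds of \citet{sd} and \citet{ds}, and on the truncation of computation paths used by \citet{raz}.

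The contributions are methodological and theoretical. On the methodological side, we give a higher-order debiased lasso (HDL) that takes $\mathcal O(p)$ space and $\mathcal O(p)$ time per observation. It does not need to know $s_0$, $s_1$ or $n$. On the theoretical side, suppose the response takes $K$ values and fix an integer $k$ with $2\le k\le K$. We prove asymptotic normality under
\begin{equation}\label{new}
(s_0\wedge s_1)\log(pn)=o(\sqrt n),\qquad s_0\log(pn)=o(n^{1-1/k}),
\end{equation}
with fewer assumptions than those accompanying \eqref{old}. We also prove that neither exponent can be raised when $k=K$. Table \ref{tab} compares the results.

\begin{table}[ht]
\centering
\caption{Largest sparsity $s_0$ covered when $s_1$ is bounded, ignoring logarithms.}\label{tab}
\small
\begin{tabular}{lcccc}
\hline\hline
Work & Model & One pass & Space & $s_0$\\
\hline
\citet{jm18} & Linear, Gaussian design & No & $\mathcal O(np)$ & $n$\\
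\citet{vdg} & GLM & No & $\mathcal O(np)$ & $n^{1/2}$\\
\citet{cgm} & Binary GLM & No & $\mathcal O(np)$ & $n^{1/2}$\\
\citet{hanb} & GLM & Yes & $\mathcal O(p)$ & $n^{1/4}$\\
HDL & GLM, $K$ response values & Yes & $\mathcal O(p)$ & $n^{1-1/K}$ (sharp)\\
\hline
\end{tabular}
\end{table}

{\bf Notation}: For a random vector $X$, let $\|X\|_{\psi_2}=\sup_{\|v\|_2=1,\,q\ge1}q^{-1/2}(\E|v^\top X|^q)^{1/q}$. The vectors $e_j$ form the standard basis, and $\Proj_R$ is the projection onto the Euclidean ball of radius $R$. Soft thresholding at level $t$ is denoted by $\mathcal S_t$. Clipping at level $t$ means projecting each coordinate onto $[-t,t]$. We write $I(\cdot\,;\cdot)$ for mutual information and $h^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Positive constants $c,C$ may change between lines and do not depend on $n,p,s_0,s_1$.

\section{Methodology}

The observations $(x_i,y_i)$ are independent copies of $(X,Y)\in\R^p\times\R$, where
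\begin{equation}\label{model}
Y\mid X\sim P_{X^\top\beta^*},\qquad P_t(dy)=\exp\{ty-\Phi(t)\}\,\nu(dy).
\end{equation}
A known dispersion parameter is absorbed by rescaling $Y$ and $\Phi$. Expectation under $P_t$ is written $\E_t$. Let $K\in\{2,3,\dots,\infty\}$ be the size of the support of $\nu$. Thus $K=2$ for logistic regression, $K=3$ for binomial regression with two trials, and $K=\infty$ for Gaussian and Poisson regression. The target is $\beta_j^*$. Put
\[
H=\E\{\ddot\Phi(X^\top\beta^*)XX^\top\},\qquad \theta^*=H^{-1}e_j .
\]

One run of the method spends three stages of $m$ observations on training, and averages a scalar score over all later observations. Write
\[
\ell=\log(pm),\qquad \lambda=\sqrt{\ell/m}.
\]
There are two tuning constants, $\kappa\ge2$ for curvature and $\sigma$ for the size of the stochastic gradients.

\subsection{Online lasso by thresholding}

The routine \textsc{Threshold}$(g,R)$ takes a stochastic gradient $g(b)\in\R^p$, computed from one observation, and a radius $R$. Let $\rho=1-\kappa^{-2}$, and let $\bar r$ be the largest integer with $(1-\rho)\rho^{\bar r-1}m\ge1$. Epoch $r=1,\dots,\bar r$ uses $m_r=\lfloor(1-\rho)\rho^{\bar r-r}m\rfloor$ new observations, so that $\sum_rm_r\le m$.

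Put $\lambda_r=\sqrt{\ell/m_r}$ and $b_0=0$. In epoch $r$, clip each gradient $g(b_{r-1})$ at level $\sigma/\lambda_r$, accumulate the average $\widehat g_r$, and set
\[
b_r=\Proj_R\,\mathcal S_{12\sigma\lambda_r/\kappa}(b_{r-1}-\widehat g_r/\kappa).
\]
The output is $b_{\bar r}$. Multistage schemes of this kind are well established \citep{anw,jkt,mg}. The pilot estimate $\tb$ is the output for
\begin{equation}\label{g1}
g(b)=x\{\dot\Phi(x^\top b)-y\},\qquad R=M_3,
\end{equation}
where $M_3$ is a bound on $\|\beta^*\|_2$.

\subsection{Higher-order residuals and weights}

Fix an integer $k$ with $2\le k\le K$. For $0\le r<k$, let
\[
B_r(y,t)=e^{-ty+\Phi(t)}\,\partial_t^r e^{ty-\Phi(t)} .
\]
Put $\mathbf B=(B_0,\dots,B_{k-1})^\top$ and $J(t)=\E_t(\mathbf B\mathbf B^\top)$. Each $B_r$ is a monic polynomial of degree $r$ in $y$, so $J(t)$ is invertible exactly when $k\le K$. Define
\[
\psi(y,t)=\mathbf B^\top J(t)^{-1}\big(r\,\Phi^{(r+1)}(t)\big)_{0\le r<k},\qquad
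\omega(y,t)=\mathbf B^\top J(t)^{-1}\big(\Phi^{(r+2)}(t)\big)_{0\le r<k}.
\]
They are chosen so that
\begin{equation}\label{mimic}
\E_\eta\psi(Y,t)=\ddot\Phi(\eta)(\eta-t)+\mathcal O(|\eta-t|^k),\qquad
\E_\eta\omega(Y,t)=\ddot\Phi(\eta)+\mathcal O(|\eta-t|^k).
\end{equation}
It matters that $\ddot\Phi$ is evaluated at the true index $\eta$ and not at the fitted index $t$. The relevant matrix is then $H$ itself, and nothing has to be assumed about the inverse Hessian at $\tb$.

For logistic regression, $\psi=y-\dot\Phi(t)$ and $\omega=\psi^2$. For Poisson regression with $k=3$,
\[
\psi=y-e^t+\frac{(y-e^t)^2-y}{2e^t},\qquad \omega=y .
\]
From now on, $\psi$ and $\omega$ without arguments are evaluated at $(y,x^\top\tb)$.

\subsection{Online nodewise lasso and multiplicative correction}

The second stage computes $\tth$ by \textsc{Threshold} with
\begin{equation}\label{g2}
g(b)=\omega\,x(x^\top b)-e_j,\qquad R=\kappa .
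\end{equation}

An offline lasso nearly solves its estimating equation in the $\ell_\infty$ norm, and \citet{jm14} impose this property as a constraint. The third stage obtains it online. The routine \textsc{Correct}$(g,R)$ starts with $w_1^+=w_1^-=(\lambda/p,\dots,\lambda/p)^\top$. For $i=1,\dots,m$, it sets $u_i=\Proj_R(w_i^+-w_i^-)$, reads an observation, and lets $\zeta_i$ be $\lambda g(u_i)/\sigma$ clipped at level $1/2$. It then updates, coordinate by coordinate,
\[
w_{i+1}^\pm=(1-\lambda^2)\,w_i^\pm\,(1\mp\zeta_i).
\]
The output is $\bar u=m^{-1}\sum_iu_i$. This is a damped form of the two-sided multiplicative update of \citet{kw}, with clipping as in \citet{chw}.

We run the routine twice in parallel, with $R=\kappa(1+\kappa^2)$ and
\begin{equation}\label{g3}
g(u)=x(\omega\,x^\top u-\psi),\qquad\text{respectively}\qquad g(u)=\omega\,x\{x^\top(\tth+u)\}-e_j .
\end{equation}
Adding the two outputs to $\tb$ and $\tth$ gives $\hb$ and $\hth$.

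\subsection{Debiasing, variance and confidence interval}

Each observation after training gives the score
\begin{equation}\label{score}
U=\hb_j+(x^\top\hth)\{\psi-\omega\,x^\top(\hb-\tb)\}.
\end{equation}
Suppose that $n'$ scores have been seen by time $n$. The HDL estimator $\de$ is their mean, and $\se$ is their sample standard deviation divided by $\sqrt{n'}$. The interval is $\de\pm z_{\alpha/2}\,\se$, where $z_{\alpha/2}$ is the upper $\alpha/2$ normal quantile.

To avoid fixing $n$ in advance, Algorithm \ref{alg} starts runs at geometrically spaced times. The run reported at time $n$ has $m\asymp n$ and $n'\ge(1-\varepsilon)n$. At most $3+\log_2(1/\varepsilon)$ runs are active at once. For fixed $\varepsilon$, the space and the time per observation are therefore $\mathcal O(p)$. Section \ref{s:upper} shows that $\mathcal O(p\log(pn))$ bits suffice.

\begin{algorithm}[ht]
\caption{The HDL of order $k$, with training fraction $\varepsilon\in(0,1/2]$.}\label{alg}
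For each $m=1,2,4,\dots$, start a run after observation $3m$\;
In its first $m$ observations, compute $\tb$ by \textsc{Threshold} with \eqref{g1}\;
In its next $m$ observations, compute $\tth$ by \textsc{Threshold} with \eqref{g2}\;
In its next $m$ observations, compute $\hb$ and $\hth$ by \textsc{Correct} with \eqref{g3}\;
Afterwards, update the count, sum and sum of squares of the scores \eqref{score}\;
At time $n$, report the run with the largest $m\le\varepsilon n/6$ and delete older runs\;
\end{algorithm}

\section{Theoretical properties}

The family $(P_t)$, the order $k$ and the fraction $\varepsilon$ are fixed. The dimension, the design, $\beta^*$ and $j$ may change arbitrarily with $n$, so the results hold uniformly over the models considered. The constants $\kappa$ and $\sigma$ are chosen as in Section \ref{s:upper}. They depend only on the family, on $k$, and on the constants in the following assumptions.

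\subsection{Oracle inequalities}

\begin{assumption}\label{a1}
$\|X\|_{\psi_2}\le\kappa_1$, and the eigenvalues of $\E XX^\top$ are at least $1/M_1$.
\end{assumption}
\begin{assumption}\label{a2}
$\Phi$ is finite on $\R$. Either $\sup_t\ddot\Phi(t)\le M_2$, or $(P_t)$ is the Poisson family.
\end{assumption}
\begin{assumption}\label{a3}
$\|\beta^*\|_2\le M_3$, $\|\beta^*\|_0\le s_0$ and $\|\theta^*\|_0\le s_1$, where $1\le s_0,s_1\le p$.
\end{assumption}

These conditions follow from Assumptions 1--4 of \citet{hanb}. We additionally allow an intercept and a Poisson response. Only one column of $H^{-1}$ is involved, and $s_1=p$ is permitted. Their Assumption 5, an $\ell_1$ Lipschitz condition on the normalized inverse Hessian, is not used. Every family with finite $K$ satisfies Assumption \ref{a2}.

\begin{theorem}\label{t:oracle}
Let Assumptions \ref{a1}--\ref{a3} hold, let $s_0\lambda^2\to0$, and put $\epsilon_m=(s_0\lambda^2)^{k/2}$. Then
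\begin{align*}
\|b-\beta^*\|_2^2+\lambda\|b-\beta^*\|_1&=\OP(s_0\lambda^2), && b\in\{\tb,\hb\},\\
\|b-\theta^*\|_2^2+\lambda\|b-\theta^*\|_1&=\OP(s_1\lambda^2+\epsilon_m^2), && b\in\{\tth,\hth\}.
\end{align*}
Moreover, each of $H(\hb-\beta^*)$ and $H(\hth-\theta^*)$ is the sum of a vector with $\ell_\infty$ norm $\OP(\lambda)$ and a vector with $\ell_2$ norm $\OP(\epsilon_m)$.
\end{theorem}

The initial errors $d_0,d_1$ do not appear. The error of the pilot reaches the nodewise estimate only through its $k$th power. The last assertion lets us apply H\"older's inequality in either direction, which produces the minimum $s_0\wedge s_1$ below.

\subsection{Asymptotic normality}

\begin{theorem}\label{t:main}
Let Assumptions \ref{a1}--\ref{a3} hold and let $s_0\log(pn)=o(n)$. Then
\begin{equation}\label{rate}
\de-\beta_j^*=\OP\left[\frac1{\sqrt n}+\frac{(s_0\wedge s_1)\log(pn)}n+\left\{\frac{s_0\log(pn)}n\right\}^{k/2}\right],
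\end{equation}
and $c\le\sqrt n\,\se\le C$ with probability tending to one. If \eqref{new} holds, then
\[
(\de-\beta_j^*)/\se\to\mathcal N(0,1)\quad\text{in distribution}.
\]
If $s_1\log(pn)=o(n)$, then $n'(\se)^2=\E\{(X^\top\theta^*)^2\psi(Y,X^\top\beta^*)^2\}+\oP(1)$.
\end{theorem}

The choice $k=2$ is always available. Then \eqref{new} reduces to $s_0\log(pn)=o(\sqrt n)$, which is implied by \eqref{old}. The variance in the last assertion becomes $(H^{-1})_{jj}$, as for the offline debiased lasso.

The main gain comes from $k\ge3$. Suppose that $s_1\log(pn)=o(\sqrt n)$. A binomial response with two trials then permits $s_0\log(pn)=o(n^{2/3})$, and one with three trials permits $o(n^{3/4})$. A Poisson response permits $s_0\log(pn)\le n^a$ for any fixed $a<1$. The price is a variance that is in general larger by a constant factor depending on $k$.

\begin{corollary}\label{c:ci}
Under Assumptions \ref{a1}--\ref{a3} and \eqref{new}, the interval $\de\pm z_{\alpha/2}\,\se$ has length $\OP(n^{-1/2})$ and covers $\beta_j^*$ with probability tending to $1-\alpha$.
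\end{corollary}

\subsection{Optimality}

An \emph{$S$-bit one-pass algorithm} has at most $2^S$ states. Its next state is an arbitrary randomized function of the time, the current state and the new observation. Its output is a function of the final state. Running time is unrestricted.

Let $\mathcal P$ be the class of laws satisfying \eqref{model} and Assumptions \ref{a1} and \ref{a3} with $j=1$. We say that an estimator $\widehat b$ has \emph{error at least $r_n$} if $\sup_{P\in\mathcal P}P(|\widehat b-\beta_1^*|\ge r_n)\ge1/3$ for all large $n$.

\begin{theorem}\label{t:lower}
Fix any family with $2\le K<\infty$, and constants $\kappa_1\ge4$, $M_1\ge2$, $M_3>0$, $a\in(0,1)$ and $a'\ge4$. Let $s_0=\lceil n^a\rceil$, $n^4\le p\le n^{a'}$ and $1\le s_1\le p$.
\begin{itemize}
\item[(i)] Every estimator has error at least $c\{n^{-1/2}+(s_0\wedge s_1)\log p/n\}$. If $K=2$, it has error at least $cs_0\log p/n$.
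\item[(ii)] If $a>2/3$ and $0\le\gamma<3a-2$, every $pn^\gamma$-bit one-pass algorithm has error at least
\[
c\left\{\frac{s_0}{n(\log n)^2}\right\}^{K/2}.
\]
\end{itemize}
\end{theorem}

For $K\ge3$, the quantity $(s_0/n)^{K/2}$ exceeds $n^{-1/2}$ only when $a>1-1/K\ge2/3$, and then (ii) applies. Hence, in the setting of Theorem \ref{t:lower}, the rate \eqref{rate} with $k=K$ is minimax up to logarithms among one-pass algorithms with $pn^{o(1)}$ bits. When $s_1$ is bounded, root-$n$ inference is possible for $a<1-1/K$ and impossible for $a>1-1/K$.

\begin{remark}
In the hard instances the first covariate is constant. For binomial models, including logistic regression, the theorem also holds within centered designs. Multiply $X$ by an independent random sign, and replace $Y$ by $K-1-Y$ when the sign is negative. This can be done on the fly, and it preserves $\beta^*$, $H$ and the assumptions.
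\end{remark}

\section{Conclusion}

For one-pass inference with linear memory, the admissible sparsity exponent is $1-1/K$. The familiar exponent $1/2$ is the case of a binary response, and each further response value removes one more order of bias.

Some questions remain. We do not know the threshold for $K\ge3$ when memory is unlimited, nor have we tried to weaken the requirement $p\ge n^4$ in the lower bound. Orders $k\ge3$ use the full conditional distribution in \eqref{model}, so it would be useful to accommodate overdispersion. Finally, this paper contains no numerical study, and a practical rule for choosing $k$, $\kappa$ and $\sigma$ is still needed.

\section*{Supplementary material: proofs}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{S.\arabic{subsection}}
\setcounter{equation}{0}
\renewcommand{\theequation}{S.\arabic{equation}}

\subsection{The residuals and weights}

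\begin{lemma}\label{l:poly}
Under Assumptions \ref{a1}--\ref{a3}, the following hold uniformly over $\|b\|_2\le M_3$. The variables $\psi(Y,X^\top b)$ and $\omega(Y,X^\top b)$ have bounded moments of every fixed order, and
\[
\|\E\{X\psi(Y,X^\top b)\}-H(\beta^*-b)\|_2+\|\E\{XX^\top\omega(Y,X^\top b)\}-H\|_{\rm op}\le C\|b-\beta^*\|_2^k .
\]
Also, the eigenvalues of $H(b)=\E\{\ddot\Phi(X^\top b)XX^\top\}$ lie in $[c,C]$.
\end{lemma}

\begin{proof}
Call a smooth function $f$ \emph{moderate} if $|f^{(r)}(t)|\le C_re^{C_r|t|}$ for every $r\ge0$. Sums, products and derivatives of moderate functions are moderate. So is $1/f$, if $f$ is moderate and $f(t)\ge ce^{-C|t|}$.

The function $\dot\Phi$ is moderate. This is clear for the Poisson family. If $\ddot\Phi\le M_2$, then $|\dot\Phi(t)|\le C(1+|t|)$ and $\E_te^{x\{Y-\dot\Phi(t)\}}\le e^{M_2x^2/2}$. Thus every cumulant $\Phi^{(r)}(t)$ with $r\ge2$ is bounded. It follows that the moments $\E_tY^r$, the coefficients of $B_r$ and the entries of $J$ are moderate.

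We next show that $\det J(t)\ge ce^{-C|t|}$. Since the $B_r$ are monic, Heine's formula gives
\[
\det J(t)=\det(\E_tY^{r+r'})_{0\le r,r'<k}=\frac1{k!}\,\E_t\prod_{1\le r<r'\le k}(Y_r-Y_{r'})^2,
\]
where the $Y_r$ are independent with law $P_t$. For the Poisson family the determinant is $\prod_{r<k}r!\,e^{rt}$, the product of the squared norms of the monic Charlier polynomials. In the other case it suffices to find $k$ intervals, separated by a constant, each with $P_t$-mass at least $ce^{-C|t|}$. For $t'$ between $0$ and $t$, convexity of $\Phi$ gives
\begin{equation}\label{tilt}
\frac{dP_t}{dP_{t'}}(y)\ge e^{(t-t')\{y-\dot\Phi(t)\}}\ge e^{-|t|\,|y-\dot\Phi(t)|}.
\end{equation}
Let $d=\sqrt{2M_2}$. If $|\dot\Phi(t)-\dot\Phi(0)|<3kd$, take $k$ fixed disjoint compact intervals of positive $P_0$-mass, which exist because $k\le K$. Then apply \eqref{tilt} with $t'=0$. Otherwise, choose $t_1,\dots,t_k$ between $0$ and $t$ with $|\dot\Phi(t_r)-\dot\Phi(t)|=3rd$. The intervals $\dot\Phi(t_r)\pm d$ are $d$-separated, and each has $P_{t_r}$-mass at least $1/2$ by Chebyshev's inequality. Apply \eqref{tilt} with $t'=t_r$.

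By Cramer's rule, $\psi$ and $\omega$ are polynomials in $y$ with moderate coefficients. For any polynomial $q$, we have $\partial_\eta^r\E_\eta q(Y)|_{\eta=t}=\E_t(qB_r)$. The $r$th derivative of $\ddot\Phi(\eta)(\eta-t)$ at $\eta=t$ is $r\Phi^{(r+1)}(t)$. Hence both remainders in \eqref{mimic} vanish at $\eta=t$, together with their first $k-1$ derivatives in $\eta$. By Taylor's theorem they are at most $Ce^{C(|t|+|\eta|)}|\eta-t|^k$.

Now put $t=X^\top b$ and $\eta=X^\top\beta^*$. Both are sub-Gaussian, so $e^{C(|t|+|\eta|)}$ has bounded moments of every fixed order. This gives the moment bounds. Multiplying the remainders by $v^\top X$ or $(v^\top X)^2$ for a unit vector $v$, and using H\"older's inequality, gives the displayed inequality.

H\"older's inequality also gives $\|H(b)\|_{\rm op}\le C$. Finally, for a large constant $t_*$ and a unit vector $v$,
\[
v^\top H(b)v\ge\min_{|t|\le t_*}\ddot\Phi(t)\,\big[M_1^{-1}-\E\{(v^\top X)^2;\,|X^\top b|>t_*\}\big]\ge c.\qedhere
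\]
\end{proof}

\subsection{The two routines}

In this section we assume that $\lambda\le1/2$, that $m$ is large, and that $\E g_l(b)^2\le\sigma^2$ for every coordinate $l$ and every $\|b\|_2\le R$. Put $G(b)=\E g(b)$.

\begin{lemma}\label{l:thr}
Let $\|b^*\|_2\le R$ and $\|b^*\|_0\le s$, with $s\ge1$. Suppose that, for each $\|b\|_2\le R$, some symmetric $A_b$ with spectrum in $[1/\kappa,\kappa]$ satisfies $\|G(b)-A_b(b-b^*)\|_2\le\epsilon$. Then, with probability at least $1-2(pm)^{-2}$,
\[
\|b_{\bar r}-b^*\|_2^2+\lambda\|b_{\bar r}-b^*\|_1\le C(s\lambda^2+\epsilon^2).
\]
\end{lemma}

\begin{proof}
Condition on the start of epoch $r$, and let $W$ be a gradient coordinate clipped at $\tau=\sigma/\lambda_r$. Clipping changes the mean by at most $\sigma^2/\tau=\sigma\lambda_r$. Since $e^x\le1+x+x^2$ on $[-1,1]$, we have $\E e^{\pm(W-\E W)/\tau}\le e^{\lambda_r^2}$. So the average of $m_r$ copies is within $4\sigma\lambda_r$ of $\E W$, except with probability $2e^{-3\ell}$. By a union bound, $\|\widehat g_r-G(b_{r-1})\|_\infty\le5\sigma\lambda_r$ for all $r$ with the stated probability.

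On this event put $t_r=6\sigma\lambda_r/\kappa$ and $v=b_{r-1}-b^*-G(b_{r-1})/\kappa$. Then $\|v\|_2\le\rho\|b_{r-1}-b^*\|_2+\epsilon$. The vector that is thresholded at level $2t_r$ lies within $t_r$ of $b^*+v$ in each coordinate. After thresholding, the error in coordinate $l$ is therefore at most $|v_l|+3t_r$ on the support of $b^*$. Off the support it is at most
\[
(|v_l|-t_r)_+\le\min\{|v_l|,\ v_l^2/(4t_r)\}.
\]
The projection increases neither the $\ell_2$ error nor the $\ell_1$ norm off the support. Thus
\[
\|b_r-b^*\|_2\le\rho\|b_{r-1}-b^*\|_2+\epsilon+3t_r\sqrt s.
\]
We have $t_r\le C\lambda\rho^{-(\bar r-r)/2}$ and $\rho^{\bar r}\le C/m$. Summing the geometric series gives $\|b_r-b^*\|_2\le C(\sqrt s\lambda+\epsilon)$ for $r=\bar r-1$ and $r=\bar r$. In the last epoch,
\[
\|b_{\bar r}-b^*\|_1\le\sqrt s\,\|b_{\bar r}-b^*\|_2+\|v\|_2^2/(4t_{\bar r}),
\]
and $t_{\bar r}\ge c\lambda$. The claim follows.
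\end{proof}

\begin{lemma}\label{l:cor}
Let $G(u)=Au-v$, where $A$ is symmetric with eigenvalues at least $1/\kappa$, and $\|v\|_2\le R/\kappa$. Then the output of \textsc{Correct} satisfies $\|A\bar u-v\|_\infty\le9\sigma\lambda$ with probability at least $1-C/(pm)$, and
\[
\|\bar u\|_2^2+\lambda\|\bar u\|_1=\OP(\lambda^2+\|v\|_2^2).
\]
\end{lemma}

\begin{proof}
Let $\E_i$ be expectation given the observations before step $i$. Since $(|x|-1/2)_+\le x^2/2$,
\begin{equation}\label{clip}
|\E_i\zeta_{il}-\lambda G_l(u_i)/\sigma|\le\lambda^2/2,\qquad \E_i\zeta_{il}^2\le\lambda^2 .
\end{equation}
Put $z_i=w_i^+-w_i^-$ and $W_i=\|w_i^+\|_1+\|w_i^-\|_1$. Then $W_{i+1}=(1-\lambda^2)(W_i-z_i^\top\zeta_i)$. Also,
\[
-z_i^\top G(u_i)\le\|z_i\|_2\big(\|v\|_2-\|u_i\|_2/\kappa\big)\le\kappa\|v\|_2^2/4 .
\]
Indeed, either $u_i=z_i$, or $\|u_i\|_2=R$ and the bracket is nonpositive. By \eqref{clip},
\[
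\E_iW_{i+1}\le(1-\lambda^2/2)W_i+C\lambda\|v\|_2^2 .
\]
Since $W_1=2\lambda$, we get $\E W_i\le2\lambda+C\|v\|_2^2/\lambda$ for all $i$. The same bound holds for $\E\|\bar u\|_1$.

Next, $1/(1-x)\le1+x+2x^2$ for $|x|\le1/2$. With \eqref{clip}, this gives
\[
\E_i(w_{il}^\pm/w_{i+1,l}^\pm)\le\exp\{\pm\lambda G_l(u_i)/\sigma+4\lambda^2\}.
\]
Because $G$ is affine, each of the $2p$ variables
\[
(w_{1l}^\pm/w_{m+1,l}^\pm)\exp\{\mp m\lambda G_l(\bar u)/\sigma-5\ell\}
\]
has mean at most one. By Markov's inequality, except with probability $C/(pm)$, all of them are at most $e^{2\ell}$ and $W_{m+1}\le pm/\lambda$. The latter implies $w_{m+1,l}^\pm/w_{1l}^\pm\le e^{2\ell}$. Hence $m\lambda\|G(\bar u)\|_\infty/\sigma\le9\ell$, which is the first claim. The $\ell_2$ bound now follows from
\[
\|\bar u\|_2^2/\kappa\le\bar u^\top A\bar u\le\|\bar u\|_1\|A\bar u-v\|_\infty+\|\bar u\|_2\|v\|_2.\qedhere
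\]
\end{proof}

\subsection{Proofs of the upper bounds}\label{s:upper}

By Lemma \ref{l:poly}, we can choose $\kappa$ so that every $H(b)$ with $\|b\|_2\le M_3$ has spectrum in $[2/\kappa,\kappa/2]$. We then choose $\sigma$ so that $\sigma^2$ bounds the coordinatewise second moments of the gradients \eqref{g1}, \eqref{g2} and \eqref{g3} on their respective balls. This is possible by the same lemma, since all iterates have bounded $\ell_2$ norm.

\begin{proof}[Proof of Theorem \ref{t:oracle}]
For \eqref{g1}, we have $G(b)=\int_0^1H(\beta^*+t(b-\beta^*))\,dt\,(b-\beta^*)$. Lemma \ref{l:thr} with $\epsilon=0$ gives the bound for $\tb$.

Condition on a first stage for which that lemma's conclusion holds. Put $\tH=\E(\omega XX^\top)$ and $\widetilde v=\E(\psi X)$. Lemma \ref{l:poly} gives
\begin{equation}\label{lin}
\|\tH-H\|_{\rm op}+\|\widetilde v-H(\beta^*-\tb)\|_2\le C\epsilon_m .
\end{equation}
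For large $m$, the spectrum of $\tH$ therefore lies in $[1/\kappa,\kappa]$. For \eqref{g2}, we have $G(b)=\tH(b-\theta^*)+(\tH-H)\theta^*$. Lemma \ref{l:thr} with $\epsilon=C\epsilon_m$ gives the bound for $\tth$.

Now condition also on the second stage. The gradients \eqref{g3} fit Lemma \ref{l:cor} with $A=\tH$, and with $v=\widetilde v$ or $v=e_j-\tH\tth$. Both vectors have norm at most $1+\kappa^2=R/\kappa$. Their squared norms are $\OP(s_0\lambda^2)$ and $\OP(s_1\lambda^2+\epsilon_m^2)$ respectively. The lemma gives the bounds for $\hb$ and $\hth$, and also
\[
\|\tH(\hb-\tb)-\widetilde v\|_\infty+\|\tH\hth-e_j\|_\infty=\OP(\lambda).
\]
By \eqref{lin}, these two vectors are within $C\epsilon_m$ in $\ell_2$ of $H(\hb-\beta^*)$ and $H(\hth-\theta^*)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main} and Corollary \ref{c:ci}]
Let $\mathcal F$ be generated by the training data of the reported run. Given $\mathcal F$, the scores are independent and identically distributed. They have bounded fourth moments by Lemma \ref{l:poly}.

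\emph{Bias.} By \eqref{lin} and $H\theta^*=e_j$,
\begin{align*}
\E(U\mid\mathcal F)-\beta_j^*&=(\hb-\beta^*)_j+\hth^\top\{\widetilde v-\tH(\hb-\tb)\}\\
&=-(\hth-\theta^*)^\top H(\hb-\beta^*)+\OP(\epsilon_m).
\end{align*}
Both estimation errors have bounded $\ell_2$ norm. By the last assertion of Theorem \ref{t:oracle}, the bilinear term is
\[
\OP\big\{\lambda\min(\|\hth-\theta^*\|_1,\|\hb-\beta^*\|_1)+\epsilon_m\big\}=\OP\{(s_0\wedge s_1)\lambda^2+\epsilon_m\}.
\]
Since $m\asymp n'\asymp n$, Chebyshev's inequality gives \eqref{rate}. Under \eqref{new}, the bias is $\oP(n^{-1/2})$.

\emph{Variance.} Put $\eta=X^\top\beta^*$ and $W=X_j\{Y-\dot\Phi(\eta)\}$. Then $W$ has mean zero and variance at most $\kappa$. For a polynomial $q$, we have $\E_\eta[q(Y)\{Y-\dot\Phi(\eta)\}]=\partial_\eta\E_\eta q(Y)$. The proof of Lemma \ref{l:poly} shows that
\[
|\partial_\eta\E_\eta\psi(Y,t)-\ddot\Phi(\eta)|\le Ce^{C(|t|+|\eta|)}|\eta-t|,\qquad
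|\partial_\eta\E_\eta\omega(Y,t)|\le Ce^{C(|t|+|\eta|)}.
\]
Consequently,
\[
\E(UW\mid\mathcal F)=(H\hth)_j+\mathcal O(\|\tb-\beta^*\|_2+\|\hb-\tb\|_2)=1+\oP(1).
\]
By the Cauchy--Schwarz inequality, $\mathrm{var}(U\mid\mathcal F)\ge1/\kappa-\oP(1)$.

The fourth moment bound makes the sample variance consistent for $\mathrm{var}(U\mid\mathcal F)$. Lyapunov's theorem, applied given $\mathcal F$, now gives the normal limit and the corollary.

Finally, if $s_1\log(pn)=o(n)$, then $\|\hth-\theta^*\|_2=\oP(1)$. Since $\psi$ has moderate coefficients, $U-\beta_j^*$ differs from $(X^\top\theta^*)\psi(Y,\eta)$ by $\oP(1)$ in conditional $L^2$. The latter variable has mean zero, which gives the variance formula.
\end{proof}

\emph{Finite precision.} The proofs leave room for rounding the stored quantities. In \textsc{Threshold}, round the clipped gradients and the iterates toward zero on a grid of width $(pm)^{-3}$. The first rounding is absorbed by the gap between the constants $5$ and $6$ in Lemma \ref{l:thr}. The second adds at most $m^{-3}$ to its recursion.

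In \textsc{Correct}, round the weights down in floating point, with relative error at most $1/(2m)$. This can only reduce $W_{i+1}$, and it is absorbed by the gap between $4$ and $5$ in Lemma \ref{l:cor}. The weights lie in $[e^{-Cm}/p,e^{Cm}]$, so each takes $\mathcal O(\ell)$ bits. Round the summands of $\bar u$ and the scores on the same grid as above, which has a negligible effect. All scores are at most $n$ in size with probability tending to one. Hence $\mathcal O(p\log(pn))$ bits suffice.

\subsection{A memory lower bound for sparse mixtures}

Let $n^4\le p\le n^{a'}$, $1\le s\le n$ and $B=\lfloor(p-1)/s\rfloor$. Take $s$ disjoint blocks of $B$ coordinates in $\R^{p-1}$. A \emph{block prior} $\pi$ picks one coordinate from each block, independently across blocks, and gives every coordinate a probability in $[1/(2B),2/B]$. The unit vector $u$ equals $s^{-1/2}$ on the chosen coordinates and zero elsewhere. For independent $u,u'\sim\pi$, the number of shared coordinates is $D=s\,u^\top u'$. For integers $d\ge1$, real $x\ge1$ and large $n$,
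\begin{equation}\label{overlap}
\pi(D\ge d\mid u)\le(2s/B)^d,\qquad \E x^D\le e^{2xs/B},\qquad s/B\le2n^{-2}.
\end{equation}

\begin{lemma}\label{l:mem}
Let $2/3<a<1$, $0\le\gamma<3a-2$, $s=\lceil n^a\rceil-1$ and $S=pn^\gamma$. Let $u$ have a block prior. Let $\xi_1,\dots,\xi_n$ be centered, with $|\xi_i|\le C_0$ and $\E\xi_i^2\ge1/C_0$, and let $G_1,\dots,G_n$ be standard Gaussian vectors. Assume that all these variables are independent. Under $P$ the stream is $Z_i=\xi_iu+G_i$, and under $Q$ it is $Z_i=G_i$.

Then the laws of the final state of an $S$-bit one-pass algorithm under $P$ and $Q$ are at total variation distance $o(1)$. This holds uniformly over the algorithm, the block prior and the laws of the $\xi_i$.
\end{lemma}

The proof has two parts. Steps 1 and 2 show that an algorithm learns little about $u$ while it cannot aim its memory at the hidden $\xi_i$. Steps 3 and 4 show that it cannot do so while it knows little about $u$.

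\begin{proof}
Cut the stream into $N=\lceil n/T\rceil$ segments of length $T=\lfloor s/(\log n)^2\rfloor$. Pad the last segment with further observations of the same kind, which the algorithm ignores. Write $Z^{(r)}\in\R^{T\times(p-1)}$ and $\xi^{(r)}\in\R^T$ for the data and the hidden variables of segment $r$. Let $V_r$ be the state after segment $r$, and let $V^r=(V_1,\dots,V_r)$. Write $P_u$ for the law given $u$.

\emph{Step 1: the cost of a segment.} Put $f_r=\xi^{(r)}/\|\xi^{(r)}\|_2$, taking any unit vector if $\xi^{(r)}=0$, and put $z_r=(Z^{(r)})^\top f_r$. Given $\xi$ and $u$, the vector $z_r$ is Gaussian with mean $\|\xi^{(r)}\|_2u$ and identity covariance. The part of $Z^{(r)}$ orthogonal to $f_r$ is independent noise. Hence the conditional probability $q_r(V_r\mid V^{r-1},\xi^{(r)},z_r)$ is the same under $Q$ and under every $P_u$. Define the cost
\[
\iota_r=\left\lceil\log_+\frac{q_r(V_r\mid V^{r-1},\xi^{(r)},z_r)}{Q(V_r\mid V^{r-1})}\right\rceil .
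\]
We claim that
\begin{equation}\label{cost}
\E_Q(\iota_r\mid V^{r-1})\le CS/T,\qquad \E_Q(\iota_r^2\mid V^{r-1})\le CS^2 .
\end{equation}
The second bound follows from $\iota_r\le1-\log Q(V_r\mid V^{r-1})$, because $V_r$ takes at most $2^S$ values.

For the first bound we use the Gaussian entropy inequality of Brascamp--Lieb type; see \citet{cc}. Let $\mu$ be a law on $T\times(p-1)$ matrices $Z$, and let $\mu_f$ be the law of $Z^\top f$. If $f$ is a random unit vector, then
\begin{equation}\label{bl}
\E_f\KL(\mu_f\,\|\,\mathcal N)\le\|\E ff^\top\|_{\rm op}\,\KL(\mu\,\|\,\mathcal N),
\end{equation}
where $\mathcal N$ is the standard Gaussian law of the appropriate dimension. To see this, note that the relative Fisher information of $\mu_f$ is at most $\E_\mu\|f^\top\nabla\log(d\mu/d\mathcal N)\|_2^2$ by Jensen's inequality. Then average over $f$ and integrate along the Ornstein--Uhlenbeck semigroup, which commutes with the projection.

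By Hoeffding's inequality, $\|\xi^{(r)}\|_2^2\ge cT$ except with probability $e^{-cT}$. The $\xi_i$ are centered and independent, so $\|\E f_rf_r^\top\|_{\rm op}\le C/T$. Under $Q$, the vector $\xi^{(r)}$ is independent of $(Z^{(r)},V^r)$. Fix $V^{r-1}$ and apply \eqref{bl} to the law of $Z^{(r)}$ given $V_r$. This gives
\[
I(z_r;V_r\mid\xi^{(r)})\le(C/T)\,I(Z^{(r)};V_r)\le CS/T.
\]
The left side is the mean of the logarithm in $\iota_r$, whose negative part has mean at most one. Since $S\ge T$, this proves \eqref{cost}.

\emph{Step 2: a small total cost gives little information.} Let $I_0=\lceil NS(\log n)/T\rceil$. Define a transcript $\Pi=(\Pi_1,\dots,\Pi_N)$ by $\Pi_r=(V_r,\iota_r)$ if $\iota_1+\dots+\iota_r\le I_0$, and $\Pi_r=\bot$ otherwise. We show that, under $P$,
\begin{equation}\label{info}
I(u;\Pi)\le CI_0(\log n)/B+o(1)=n^{1+\gamma-a+o(1)}.
\end{equation}
Since $u$ and $\xi$ are independent, $I(u;\Pi)\le I(u;\Pi\mid\xi)$. We therefore fix $\xi$ throughout this step. Each $\Pi_r$ is then generated from $z_r$ and the earlier entries, by a rule that does not involve $u$.

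Consider a reference law for $\Pi$ that, at each step, picks one of $\bot,0,\dots,I_0$ uniformly. If no $\bot$ has been picked, it also draws $V_r$ from $Q(\cdot\mid V^{r-1})$. Given $z_1,\dots,z_N$, the law of $\Pi$ has density at most $e^{I_0}(I_0+2)^N$ with respect to this reference. The coordinates $z_{rl}$ are independent under $P_u$. Writing $I_u$ for information under $P_u$, we obtain
\begin{equation}\label{budget}
\sum_{r,l}I_u(z_{rl};\Pi)\le I_u(z_1,\dots,z_N;\Pi)\le I_0+N\log(I_0+2)\le2I_0 .
\end{equation}

Let $P_u^\Pi$ be the law of $\Pi$ under $P_u$, which is defined for any vector $u$. For $l$ outside the support of $u$, we claim that
\begin{equation}\label{hell}
h^2\big(P_u^\Pi,P_{u+e_l/\sqrt s}^\Pi\big)\le C\sum_rI_u(z_{rl};\Pi)+CNe^{-c(\log n)^2}.
\end{equation}
This is a version of the inequality of \citet{bgmnw}, and we prove it directly. The two experiments differ only in that each standard normal $z_{rl}$ is shifted by $\|\xi^{(r)}\|_2/\sqrt s\le C_0/\log n$. The likelihood ratio $\phi_r(z_{rl})$ of this shift satisfies $\E(\phi_r-2)_+^2\le Ce^{-c(\log n)^2}$.

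The likelihood ratio $\Lambda_r$ of $(\Pi_1,\dots,\Pi_r)$ is a $P_u$-martingale, and $\Lambda_r/\Lambda_{r-1}=\E(\phi_r\mid\Pi_1,\dots,\Pi_r)$. Applying Pinsker's inequality to the bounded function $\phi_r\wedge2$ gives
\[
\E(\Lambda_r/\Lambda_{r-1}-1)^2\le4I_u(z_{rl};\Pi)+Ce^{-c(\log n)^2}.
\]
Let $\Lambda_*$ be the martingale stopped at its first exit from $[1/2,2]$, or at time $N$ if there is none. Outside this interval, $x+1\le6(x-1)^2$. Hence
\begin{align*}
\E(\sqrt{\Lambda_N}-1)^2&\le\E\{(\Lambda_*-1)^2;\text{no exit}\}+\E\{\Lambda_*+1;\text{exit}\}\\
&\le6\,\E(\Lambda_*-1)^2\le24\sum_r\E(\Lambda_r/\Lambda_{r-1}-1)^2,
\end{align*}
which proves \eqref{hell}.

Let $u_{[b]}$ be block $b$ of $u$, and let $u_{[-b]}$ be the other blocks. Independence gives $I(u;\Pi)\le\sum_bI(u_{[b]};\Pi\mid u_{[-b]})$. The density of $P_u^\Pi$ relative to its average over $u_{[b]}$ is at most $2B$. We use the elementary bound $x\log x-x+1\le C(1+\log_+x)(\sqrt x-1)^2$ and the convexity of $h^2$ to get
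\[
I(u_{[b]};\Pi\mid u_{[-b]})\le C(\log n)\,\E h^2(P_u^\Pi,P_{u'}^\Pi),
\]
where $u'$ is $u$ with block $b$ drawn again. When $u'\ne u$, apply the triangle inequality through the vector that contains both chosen coordinates of the block. By symmetry,
\[
\E h^2(P_u^\Pi,P_{u'}^\Pi)\le\frac8B\,\E\sum_{l\in\text{block }b,\ u_l=0}h^2\big(P_u^\Pi,P_{u+e_l/\sqrt s}^\Pi\big).
\]
Summing over $b$ and using \eqref{hell} and \eqref{budget} proves \eqref{info}.

\emph{Step 3: a truncated second moment.} Put $D_0=s^2/n=n^{2a-1+o(1)}$. Since $\gamma<3a-2$, \eqref{info} gives $I(u;\Pi)=o(D_0)$.

We define decreasing events $\mathcal A_r$, starting from the sure event $\mathcal A_0$. Let $\mathcal A_r^-=\mathcal A_{r-1}\cap\{\iota_1+\dots+\iota_r\le I_0\}$, and let
\[
L_r^-(u)=\frac{P_u(V^r=v,\ \mathcal A_r^-)}{Q(V^r=v)}\bigg|_{v=V^r}.
\]
Let $\mathcal A_r=\mathcal A_r^-\cap\{L_r^-(u)\le e^{D_0}\}$. The corresponding density on $\mathcal A_r$ is $L_r=L_r^-1\{L_r^-\le e^{D_0}\}$, with $L_0=1$. A bar denotes the average over $u\sim\pi$.

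For $x\ge1$ and $i\in\{0,1\}$, set
\[
\Psi_r^i(x)=\E_Q\E_{u,u'}\{L_r(u)L_r(u')(x^D-i)\}.
\]
The kernel $x^D-i=\exp\{s(\log x)u^\top u'\}-i$ is nonnegative and positive semidefinite. Let $\mathcal L_u=dP_u/dQ$ be the likelihood ratio of $Z^{(r)}$, with $\xi^{(r)}$ integrated out. Given $u$, the new segment is independent of the past, so
\[
L_r(u)\le L_r^-(u)\le L_{r-1}(u)\,\E_Q(\mathcal L_u\mid V^r).
\]
We use first the nonnegativity of the kernel, and then Jensen's inequality for its quadratic form. This gives
\begin{equation}\label{jensen}
\Psi_r^i(x)\le\E_Q\E_{u,u'}\{L_{r-1}(u)L_{r-1}(u')(x^D-i)\,\E_Q(\mathcal L_u\mathcal L_{u'})\}.
\end{equation}
Let $\xi_t'$ be independent copies of the $\xi_t$. By Hoeffding's lemma,
\[
\E_Q(\mathcal L_u\mathcal L_{u'})=\prod_{t\in\text{segment }r}\E e^{\xi_t\xi_t'D/s}\le\exp(C_0^4TD^2/s^2).
\]
For $D\le D_0$ this is at most $\varrho^D$, where $\varrho=\exp(C_0^4T/n)$ satisfies $\varrho^N\le C$. For $D>D_0$ it is at most $e^D$, since $D\le s$ and $T=o(s)$.

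Recall that $L_{r-1}\le e^{D_0}$ and $\E_Q\bar L_{r-1}\le1$. By \eqref{overlap}, for bounded $x$ and large $n$, the pairs with $D>D_0$ contribute to \eqref{jensen} at most
\[
e^{D_0}\sum_{d>D_0}(2exs/B)^d\le n^{-10}.
\]
Also $(x^D-i)\varrho^D\le(\varrho x)^D-i$. Thus $\Psi_r^i(x)\le\Psi_{r-1}^i(\varrho x)+n^{-10}$. The same inequality holds with $L_r^-$ in place of $L_r$ on the left. Iterating down to $r=0$ and using \eqref{overlap} gives, uniformly in $r$,
\begin{equation}\label{second}
\Psi_r^1(e)\le Cn^{-2},\qquad \E_Q\bar L_r^2\le\E_Q(\bar L_r^-)^2\le1+o(1).
\end{equation}

\emph{Step 4: truncation is rare under $P$.} We first treat the cost. On $\mathcal A_{r-1}$, the law of $(V^r,\xi^{(r)},Z^{(r)})$ under $P$ has density
\[
R_r=\E_u\big[L_{r-1}(u)\exp\{(\xi^{(r)})^\top Z^{(r)}u-\|\xi^{(r)}\|_2^2/2\}\big]
\]
with respect to $Q$. Gaussian integration and \eqref{second} give
\[
\E_Q(R_r-\bar L_{r-1})^2=\E_Q\E_{u,u'}\big\{L_{r-1}(u)L_{r-1}(u')\big(e^{\|\xi^{(r)}\|_2^2D/s}-1\big)\big\}\le\Psi_{r-1}^1(e)\le Cn^{-2}.
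\]
By \eqref{cost} and the Cauchy--Schwarz inequality,
\[
\E_P(\iota_r1_{\mathcal A_{r-1}})=\E_Q(R_r\iota_r)\le CS/T+CS/n\le CS/T.
\]
On $\bigcup_r(\mathcal A_{r-1}\setminus\mathcal A_r^-)$ we have $\sum_r\iota_r1_{\mathcal A_{r-1}}>I_0$. By Markov's inequality, this event has probability at most $C/\log n$.

We next treat $\bigcup_r(\mathcal A_r^-\setminus\mathcal A_r)$. By \eqref{second},
\[
\sum_rP(\mathcal A_r^-,\ \bar L_r^->n)\le\sum_r\E_Q(\bar L_r^-)^2/n\le2N/n\to0.
\]
Let $\mathcal U$ be the union of the sets $\{u:L_r^-(u)>e^{D_0}\}$ over those $r$ with $\Pi_r\ne\bot$ and $\bar L_r^-\le n$. Apart from the event just bounded, $\mathcal A_r^-\setminus\mathcal A_r$ implies $u\in\mathcal U$. The set $\mathcal U$ is a function of $\Pi$, and $\pi(\mathcal U)\le n^2e^{-D_0}$ by Markov's inequality. Fano's inequality gives
\[
P(u\in\mathcal U)\le\frac{I(u;\Pi)+\log2}{D_0-2\log n}\to0.
\]

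We conclude that $\E_Q\bar L_N=P(\mathcal A_N)\to1$. With \eqref{second}, this gives $\E_Q(\bar L_N-1)^2\to0$. Under $P$, the law of $V^N$ is the sum of $\bar L_N\,dQ$ and a measure of mass $o(1)$. The lemma follows.
\end{proof}

\subsection{Proof of Theorem \ref{t:lower}}

\emph{Step 1: a family of models.} Let $y_1<\dots<y_K$ be the support of $\nu$, and put
\[
\Omega(z)=\prod_{r=1}^K(z-y_r),\qquad F=e^\Phi\ddot\Phi .
\]
Write $\partial$ for differentiation. We claim that $\Omega'(\partial)F$ is not identically zero. Otherwise $F(t)$ would be a linear combination of the functions $e^{zt}$, over the roots $z$ of $\Omega'$. These roots are real, simple and different from every $y_r$. But
\[
F(t)\sim\nu(\{y_{K-1}\})(y_K-y_{K-1})^2e^{y_{K-1}t}\quad\text{as }t\to\infty,
\]
which is a contradiction. By analyticity, we can fix $t_0\in(0,M_3)$ with $\Omega'(\partial)F(t_0)\ne0$.

Let $\delta\to0$, let $\Gamma$ be a finite positive measure on $[t_0-\delta,t_0+\delta]$, and let $b=t_0+\mathcal O(\delta^2)$. Let $u\in\R^{p-1}$ be an $s$-sparse unit vector. Draw $(Y,\tau)$ from the law proportional to $e^{y\tau+\delta^2y^2/2}\nu(dy)\Gamma(d\tau)$, and set
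\begin{equation}\label{inst}
\xi=\delta Y+(\tau-b)/\delta,\qquad Z=\xi u+G,\qquad X=(1,Z),
\end{equation}
where $G$ is an independent standard Gaussian vector.

Given $(Y,\tau)$, the density of $Z$ relative to the standard Gaussian law is $\exp(\xi u^\top Z-\xi^2/2)$. In the joint density, the terms that involve $y$ therefore combine to $\exp\{y(b+\delta u^\top Z)\}$. So \eqref{model} holds with $\beta^*=(b,\delta u)$. This vector is $(s+1)$-sparse, and its norm is at most $M_3$ for small $\delta$.

Every instance below has $|\xi|\le2$ and $\E(\xi\mid Y)=\mathcal O(\delta)$. Hence $\|X\|_{\psi_2}\le4$. For a unit vector $(v_1,v)$,
\[
\E(v_1+v^\top Z)^2\ge(v_1+v^\top u\,\E\xi)^2+\|v\|_2^2\ge1/2,
\]
so Assumption \ref{a1} holds.

Put $\eta=X^\top\beta^*$. The part of $Z$ orthogonal to $u$ is centered and independent of $\eta$. Therefore $H$ leaves the span of $e_1$ and $(0,u)$ invariant, and $\|\theta^*\|_0\le s+1$. Furthermore, $\theta^*$ is a multiple of $e_1$ when $\E\{\ddot\Phi(\eta)(\eta-b)\}=0$.

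We have $\eta=\tau+\delta^2Y+\delta g$, where $g=u^\top G\sim\mathcal N(0,1)$. Shifting $g$ by $\delta y$ shows that $\E f(\eta)$ is proportional to $\int\E(e^\Phi f)(\tau+\delta g)\,\Gamma(d\tau)$, with a factor independent of $f$. Thus $\|\theta^*\|_0=1$ if $b$ equals
\begin{equation}\label{bG}
b(\Gamma)=\frac{\int\E\{(\tau+\delta g)F(\tau+\delta g)\}\,\Gamma(d\tau)}{\int\E F(\tau+\delta g)\,\Gamma(d\tau)} .
\end{equation}

We mix each instance over the uniform block prior on $u$. We compare it with the law $Q$ under which $Y$ has the same marginal and $Z$ is an independent standard Gaussian vector. Suppose that two instances have the same marginal of $Y$, and that under each mixture the law of the estimator is within $o(1)$ in total variation of its law under $Q$. By Le Cam's two-point argument, the estimator then has error at least half the difference between the two intercepts.

\emph{Step 2: proof of (i).} The term $n^{-1/2}$ comes from comparing $\beta^*=t_0e_1$ with $\beta^*=(t_0+cn^{-1/2})e_1$ under $X=(1,G)$.

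For the other terms we use a sparse mixture, as in \citet{cg}. Let $\Gamma$ be the point mass at $t_0$. Then $\xi$ is a function of $Y$, and $|\xi|\le C\delta$. By \eqref{overlap}, the $\chi^2$ divergence of the $n$-sample mixture from $Q^{\otimes n}$ is
\begin{equation}\label{chi}
\E_{u,u'}(\E e^{\xi^2D/s})^n-1\le\exp\{2(s/B)e^{Cn\delta^2/s}\}-1 .
\end{equation}
This tends to zero when $\delta^2=cs\log p/n$ and $c$ is small.

Take $s=(s_0\wedge s_1)-1$, and compare $b=t_0$ with $b=t_0+\delta^2$. The marginal of $Y$ does not depend on $b$, so the error is at least $\delta^2/2$. If $s_1=1$, the term $n^{-1/2}$ already dominates.

If $K=2$, take $s=s_0-1$ and
\[
b=b(\Gamma)=t_0+\delta^2F'(t_0)/F(t_0)+\mathcal O(\delta^4).
\]
On the support, $y^2=(y_1+y_2)y-y_1y_2$. So the marginal of $Y$ is $P_{b'}$, with $b'=t_0+\delta^2(y_1+y_2)/2$. Thus $Q$ itself belongs to $\mathcal P$, with $\beta^*=b'e_1$. The difference
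\[
b-b'=\delta^2\,\frac{\Omega'(\partial)F(t_0)}{2F(t_0)}+\mathcal O(\delta^4)
\]
is of order $\delta^2$. This proves (i).

\emph{Step 3: two instances for (ii).} Let $s=s_0-1$ and $\delta^2=s/\{n(\log n)^2\}$. Fix a smooth function $\varphi$ supported in $(-1,1)$ with $\int\varphi=1$. Let $\Gamma_0$ be the uniform law on $[t_0-\delta,t_0+\delta]$, and let
\[
\Gamma_1(d\tau)=\Gamma_0(d\tau)+c_1\delta^{K-1}\,\Omega(-\partial_\tau)\big[\varphi\{(\tau-t_0)/\delta\}\big]\,d\tau .
\]
For a small constant $c_1>0$, the density of $\Gamma_1$ on this interval lies in $[1/(4\delta),1/\delta]$. For smooth $f$, integration by parts gives
\begin{equation}\label{parts}
\int f\,d(\Gamma_1-\Gamma_0)=c_1\delta^K\int\varphi(x)\,\{\Omega(\partial)f\}(t_0+\delta x)\,dx .
\end{equation}
This vanishes for $f(\tau)=e^{y_r\tau}$. Hence $\Gamma_0$ and $\Gamma_1$ give the same marginal of $Y$.

Let $b_i=b(\Gamma_i)$ as in \eqref{bG}, so that both instances have $\|\theta^*\|_0=1$. By symmetry of $\Gamma_0$, we have $b_0=t_0+\mathcal O(\delta^2)$. Apply \eqref{parts} to
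\[
f(\tau)=\E\{(\tau+\delta g-b_0)F(\tau+\delta g)\},
\]
which satisfies $\int f\,d\Gamma_0=0$. Since $\Omega(\partial)\{(t-b_0)F\}=\Omega'(\partial)F+(t-b_0)\Omega(\partial)F$, we get
\[
(b_1-b_0)\int\E F(\tau+\delta g)\,\Gamma_1(d\tau)=\int f\,d\Gamma_1=c_1\delta^K\{\Omega'(\partial)F(t_0)+\mathcal O(\delta)\}.
\]
Therefore $|b_1-b_0|\asymp\delta^K$.

By symmetry and \eqref{parts}, $\int(\tau-t_0)e^{y_r\tau}\Gamma_i(d\tau)=\mathcal O(\delta^2)$. So $\bar\xi(Y)=\E(\xi\mid Y)$ is $\mathcal O(\delta)$ in both instances. The bounds on the densities also give $\mathrm{var}(\xi\mid Y)\ge c$.

\emph{Step 4: the two instances cannot be distinguished.} Fix either instance. We split the Gaussian noise in two, as in the cloning device of \citet{bbh}. Write $Z_i=(Z_i'+Z_i'')/\sqrt2$, where
\[
Z_i'=\sqrt2\,\bar\xi(Y_i)u+G_i',\qquad Z_i''=\sqrt2\,\{\xi_i-\bar\xi(Y_i)\}u+G_i'',
\]
and $G_i',G_i''$ are independent standard Gaussian vectors. Under $Q$, both signal terms are absent.

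Give the algorithm free access to $\mathcal W=(Y_i,Z_i')_{i\le n}$. By the calculation \eqref{chi}, the laws of $\mathcal W$ under the mixture and under $Q$ are at total variation distance $o(1)$. Given $\mathcal W$, the blocks of $u$ remain independent, and coordinate $l$ has weight proportional to
\[
\exp\Big\{\sqrt{2/s}\,\sum_i\bar\xi(Y_i)Z_{il}'\Big\}.
\]
Under $Q$ and given the $Y_i$, each exponent is centered Gaussian with variance at most $C/(\log n)^2$. Since $p\le n^{a'}$, the largest exponent in absolute value is $\oP(1)$. Hence the posterior of $u$ is a block prior with probability tending to one.

Given $\mathcal W$, the variables $\sqrt2\{\xi_i-\bar\xi(Y_i)\}$ are independent of each other and of $u$. They are centered and bounded, with variances bounded below. With $\mathcal W$ fixed, the algorithm is an $S$-bit one-pass algorithm on the stream $Z_i''$, where $S=pn^\gamma$. By Lemma \ref{l:mem}, the law of its final state is within $o(1)$ of its law under $Q$.

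The law $Q$ is the same for both instances. The error is therefore at least $|b_1-b_0|/2\ge c\delta^K$, which proves (ii).\qed

\begin{thebibliography}{99}\small
\bibitem[Agarwal et al.(2012)]{anw} Agarwal, A., Negahban, S. and Wainwright, M. J. (2012). Stochastic optimization and sparse statistical recovery: An optimal algorithm for high dimensions. arXiv:1207.4421.
\bibitem[Bellec and Zhang(2022)]{bz} Bellec, P. C. and Zhang, C.-H. (2022). De-biasing the lasso with degrees-of-freedom adjustment. \emph{Bernoulli}, 28.
\bibitem[Bhattacharyya(1946)]{bh} Bhattacharyya, A. (1946). On some analogues of the amount of information and their use in statistical estimation. \emph{Sankhy\=a}, 8.
\bibitem[Bonhomme et al.(2024)]{bjw} Bonhomme, S., Jochmans, K. and Weidner, M. (2024). A Neyman-orthogonalization approach to the incidental parameter problem in likelihood models. arXiv:2412.10304.
\bibitem[Bonhomme et al.(2026)]{bjw26} Bonhomme, S., Jochmans, K. and Weidner, M. (2026). Orthogonal moments in likelihood models. arXiv:2609.31561.
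\bibitem[Braverman et al.(2016)]{bgmnw} Braverman, M., Garg, A., Ma, T., Nguyen, H. L. and Woodruff, D. P. (2016). Communication lower bounds for statistical estimation problems via a distributed data processing inequality. \emph{STOC}.
\bibitem[Brennan et al.(2018)]{bbh} Brennan, M., Bresler, G. and Huleihel, W. (2018). Reducibility and computational lower bounds for problems with planted sparse structure. \emph{COLT}.
\bibitem[Cai and Guo(2017)]{cg} Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: Minimax rates and adaptivity. \emph{Ann. Statist.}, 45.
\bibitem[Cai et al.(2023)]{cgm} Cai, T. T., Guo, Z. and Ma, R. (2023). Statistical inference for high-dimensional generalized linear models with binary outcomes. \emph{J. Amer. Statist. Assoc.}, 118.
\bibitem[Carlen and Cordero-Erausquin(2009)]{cc} Carlen, E. A. and Cordero-Erausquin, D. (2009). Subadditivity of the entropy and its relation to Brascamp--Lieb type inequalities. \emph{Geom. Funct. Anal.}, 19.
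\bibitem[Chen et al.(2020)]{chen} Chen, X., Lee, J. D., Tong, X. T. and Zhang, Y. (2020). Statistical inference for model parameters in stochastic gradient descent. \emph{Ann. Statist.}, 48.
\bibitem[Chetverikov et al.(2026)]{cst} Chetverikov, D., S{\o}rensen, J. R.-V. and Tsyvinski, A. (2026). Triple/double-debiased lasso. arXiv:2603.20134.
\bibitem[Clarkson et al.(2012)]{chw} Clarkson, K. L., Hazan, E. and Woodruff, D. P. (2012). Sublinear optimization for machine learning. \emph{J. ACM}, 59.
\bibitem[Dagan and Shamir(2018)]{ds} Dagan, Y. and Shamir, O. (2018). Detecting correlations with little memory and communication. \emph{COLT}.
\bibitem[Han et al.(2024a)]{hana} Han, R., Luo, L., Lin, Y. and Huang, J. (2024a). Online inference with debiased stochastic gradient descent. \emph{Biometrika}, 111.
\bibitem[Han et al.(2024b)]{hanb} Han, R., Luo, L., Luo, Y., Lin, Y. and Huang, J. (2024b). Adaptive debiased lasso in high-dimensional generalized linear models with streaming data. arXiv:2405.18284.
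\bibitem[Javanmard and Montanari(2014)]{jm14} Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. \emph{J. Mach. Learn. Res.}, 15.
\bibitem[Javanmard and Montanari(2018)]{jm18} Javanmard, A. and Montanari, A. (2018). Debiasing the lasso: Optimal sample size for Gaussian designs. \emph{Ann. Statist.}, 46.
\bibitem[Juditsky et al.(2020)]{jkt} Juditsky, A., Kulunchakov, A. and Tsyntseus, H. (2020). Sparse recovery by reduced variance stochastic approximation. arXiv:2006.06365.
\bibitem[Kivinen and Warmuth(1997)]{kw} Kivinen, J. and Warmuth, M. K. (1997). Exponentiated gradient versus gradient descent for linear predictors. \emph{Inform. and Comput.}, 132.
\bibitem[Luo et al.(2023)]{luo} Luo, L., Han, R., Lin, Y. and Huang, J. (2023). Online inference in high-dimensional generalized linear models with streaming data. \emph{Electron. J. Stat.}, 17.
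\bibitem[Mackey et al.(2018)]{msz} Mackey, L., Syrgkanis, V. and Zadik, I. (2018). Orthogonal machine learning: Power and limitations. \emph{ICML}.
\bibitem[Merad and Ga\"iffas(2022)]{mg} Merad, I. and Ga\"iffas, S. (2022). Robust methods for high-dimensional linear learning. arXiv:2208.05447.
\bibitem[Ning and Liu(2017)]{nl} Ning, Y. and Liu, H. (2017). A general theory of hypothesis tests and confidence regions for sparse high dimensional models. \emph{Ann. Statist.}, 45.
\bibitem[Raz(2017)]{raz} Raz, R. (2017). A time-space lower bound for a large class of learning problems. \emph{FOCS}.
\bibitem[Steinhardt and Duchi(2015)]{sd} Steinhardt, J. and Duchi, J. (2015). Minimax rates for memory-bounded sparse linear regression. \emph{COLT}.
\bibitem[van de Geer et al.(2014)]{vdg} van de Geer, S., B\"uhlmann, P., Ritov, Y. and Dezeure, R. (2014). On asymptotically optimal confidence regions and tests for high-dimensional models. \emph{Ann. Statist.}, 42.
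\bibitem[Waterman and Lindsay(1996)]{wl} Waterman, R. P. and Lindsay, B. G. (1996). Projected score methods for approximating conditional scores. \emph{Biometrika}, 83.
\bibitem[Zhang and Zhang(2014)]{zz} Zhang, C.-H. and Zhang, S. S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. \emph{J. R. Stat. Soc. B}, 76.
\end{thebibliography}

\end{document}
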